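# What Does a Docking Score Measure in a Random Short-Range Pocket? Message Passing Is Too Little, Second Order Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Docking scores are predicted surprisingly well by the unlabelled graph, or skeleton, of a ligand. We derive this behaviour in a null model and determine the expressivity that the resulting score requires. The pocket is a random field with a constant baseline and Gaussian-type tails, and its correlation length $\ell$ tends to zero while the ligand stays fixed. We treat both rigid rings with atom-centred interactions and flexible rings with generic off-centre interactions.

For generic geometry and unit field amplitudes, the score equals a sum of atomic constants minus $\Phi\sqrt{2\log(1/\ell)}$, with an additive error that vanishes in probability. Here $\Phi$ is an explicit invariant of the skeleton. Message passing on the bond graph can misjudge $\Phi$ by a factor of order $n^{1/4}$ on $n$ atoms, which is the order already achieved by counting atoms. In contrast, the two-dimensional folklore Weisfeiler–Leman test determines $\Phi$ exactly. We also bound what any pocket-aware generator can gain from a library of a given size. With rigid rings, the bound is attained.

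## 1 INTRODUCTION

Generative models for structure-based drug design (SBDD) are ranked largely by the docking scores of their samples. To decide how expressive these models should be, one needs to know what kind of function a docking score is.

Karczewski et al. (2025) made two observations on this question. Empirically, Vina scores before and after resampling a ligand's atom types and conformation have correlation $0.83$. A small model built on four features of the unlabelled graph then outscores much larger generators. Theoretically, message-passing graph neural networks (GNNs) cannot compute features such as cut-edges, even when a protein is attached.

Three questions remain. Why should the unlabelled graph determine the score? Do the features that GNNs miss have a large effect on it? Which architecture would suffice?

We answer all three for a random pocket in the limit of short correlation length. Such a pocket has not been shaped for any ligand, so it isolates the score that redocking produces by itself. Redocking spends the degrees of freedom of a ligand on moving atoms into favourable spots. An atom that receives $y$ degrees of freedom gains energy proportional to $\sqrt y$. No set of atoms can receive more degrees of freedom than it has, and for generic geometry these budgets depend only on the skeleton.

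### 1.1 Contributions of this work

Within the model of Section 2, this work

1. **(Probabilistic)** determines the docking score of every generic ligand up to a vanishing additive error (Theorem 3.1);
2. **(Combinatorial)** gives a formula for the leading term, for equal field amplitudes, in terms of partitions of the skeleton (Theorem 3.2);
3. **(Generative)** bounds the benefit of pocket-aware selection from a library, sharply when rings are rigid (Theorem 3.3); and
4. **(Representational)** shows that message passing on bonds misses the leading term by a polynomial factor in the worst case, whereas second-order networks compute it exactly (Theorems 4.1 and 4.2).

The last result includes a statement that involves no pocket model: second-order networks determine the generic number of degrees of freedom of every molecule, including macrocycles and cages.

## 2 PRELIMINARIES AND RELATED WORK

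**Docking scores and random energies.** Docking scores are known empirically to depend on size and rotatable bonds (Pan et al., 2003; Ciepliński et al., 2023) and to improve with library size (Lyu et al., 2023). The random energy model of Derrida (1981) has been applied to binding by treating poses as independent (Janin, 1996; Elkin et al., 2012). Poses that share the positions of some atoms are dependent, and this dependence is how the finer structure of the graph enters our result. Our moment argument follows Bolthausen and Kistler (2006), who treated overlapping energies on product spaces. The optimization it leads to is the lexicographically optimal base problem of Fujishige (1980).

**Graph neural networks.** Following Garg et al. (2020) and Karczewski et al. (2025), an LU-GNN updates each atom from the multiset of its bonded neighbours, starting from atom and bond types. An LU3D-GNN also sees bond lengths. The complex $\mathcal C(P,G)$ joins every node of a protein $P$ to every atom of $G$ by edges that carry no distances.

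The two-dimensional folklore Weisfeiler–Leman test (2-FWL) colours ordered pairs. It starts from equality, adjacency and labels, and repeatedly refines $\chi(i,j)$ by the multiset of pairs $(\chi(i,u),\chi(u,j))$ over all $u$. Two graphs are *equivalent* if their colour counts always agree. Second-order networks attain this power (Maron et al., 2019).

The test detects cut-edges and resistance distances (Zhang et al., 2023), and a recent preprint shows that it identifies planar graphs (García et al., 2026). Our result needs no planarity. Anderson et al. (2015) proved definability in counting logic for linear programming and related optimization problems. Our argument for dimension two develops an observation of Godsil (1981) on spanning trees in association schemes.

**Rigidity.** We use the Molecular Theorem of Katoh and Tanigawa (2011), stated in Appendix B. Sverdlov and Dym (2025) used rigidity theory to decide when geometric GNNs identify a given conformation. Our question concerns an optimum over all conformations.

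**Setting: ligands.** A *skeleton* $U=(V,E,B)$ is a connected simple graph on $n\ge5$ atoms with a set $B\subseteq E$ of rotatable bonds. A *ligand* $M$ also gives each atom a type $a_i$ from a finite set, a nucleus $p_i\in\mathbb R^3$ and an interaction centre $q_i\in\mathbb R^3$.

A *placement* assigns a rigid motion $g_i\in SE(3)$ to each atom. We require $g_i=g_j$ for $ij\in E\setminus B$, and that $g_i,g_j$ agree at $p_i$ and $p_j$ for $ij\in B$. Thus bond lengths and angles are preserved. The *pose* of the placement is $x=(g_iq_i)_{i\in V}$. It is *admissible* if its points lie in a fixed bounded open box $D$ and are more than a fixed $\delta>0$ apart. We assume that $q$ is admissible.

We consider two protocols.

- **Rigid rings.** As in Vina, $q=p$ and $B$ consists of cut-edges whose ends both have degree at least two.
- **Flexible rings.** The set $B$ is arbitrary. Centres are displaced from nuclei, possibly very slightly, as in anisotropic united-atom models (Toxvaerd, 1990).

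A ligand is *generic* if the coordinates of $p$, together with those of $q$ in the second protocol, are algebraically independent over $\mathbb Q$. Almost every geometry is generic.

**Setting: pockets.** An atom of type $a$ centred at $z$ has energy $\mu_a-\sigma_a\xi_a(z/\ell)$, where $\sigma_a>0$. The $\xi_a$ are continuous random fields on $\mathbb R^3$ with two properties.

- **(P1)** The restrictions of $(\xi_a)_a$ to two sets at distance greater than $1$ are independent.
- **(P2)** There is $\gamma>0$ such that, for all types $a$, points $z$, unit cubes $Q$ and $t\ge0$,
$$\mathbb P(\xi_a(z)>t)\ge(2+t)^{-\gamma}e^{-t^2/2},\qquad \mathbb P\big(\sup\nolimits_Q\xi_a>t\big)\le(2+t)^{\gamma}e^{-t^2/2}.$$

Fields of different types may be correlated. The main example is a sum of pair potentials against protein densities with white-noise fluctuations $W_b$:
$$\xi_a(z)=\sum_b\int\psi_{ab}(z-z')\,W_b(dz').$$
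Here the kernels are smooth, radial, supported in the ball of radius $1/2$ and normalized to give unit variance. Property (P2) is then a standard Gaussian estimate (Talagrand, 1994).

The docking score and its gain over the baseline are
$$\operatorname{Dock}(M)=\inf_{x\text{ admissible}}\sum_i\big[\mu_{a_i}-\sigma_{a_i}\xi_{a_i}(x_i/\ell)\big],\qquad \operatorname{Gain}(M)=\sum_i\mu_{a_i}-\operatorname{Dock}(M).$$
Throughout, $\ell\to0$, $L=\log(1/\ell)$ and $\varepsilon_L=(\log L)/\sqrt L$. "With high probability" means with probability $1-O(1/L)$. Constants may depend on everything that is held fixed, including $n$.

## 3 A LAW FOR DOCKING SCORES

### 3.1 Separating the skeleton from geometry and pocket

A *twist* is an infinitesimal rigid motion $z\mapsto w\times z+u$. Twists form a six-dimensional space. A *motion* of a ligand is a family of twists $(\omega_i)_{i\in V}$ such that $\omega_i=\omega_j$ for $ij\in E\setminus B$, and $\omega_i-\omega_j$ vanishes at $p_i$ and $p_j$ for $ij\in B$.

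Let $\Omega$ be the space of motions, and let $f=\dim\Omega$ be the number of degrees of freedom. For $S\subseteq V$ put
$$r(S)=\operatorname{rank}\big(\Omega\ni\omega\mapsto(\omega_i(q_i))_{i\in S}\big).$$
This counts the degrees of freedom available to the atoms in $S$. It is a difference of ranks of matrices whose entries are integer polynomials in the coordinates. For generic ligands it therefore depends only on the skeleton and the protocol. Write $y(S)=\sum_{i\in S}y_i$.

**Theorem 3.1 (Docking law).** *Let $M$ be a generic ligand in either protocol, and let the pocket satisfy (P1) and (P2). With high probability,*
$$\operatorname{Dock}(M)=\sum_i\mu_{a_i}-\sqrt{2L}\;\Phi_\sigma+O(\varepsilon_L),$$
*where*
$$\Phi_\sigma=\max\Big\{\sum_i\sigma_{a_i}\sqrt{y_i}\;:\;y\ge0,\ \ y(S)\le r(S)\text{ for all }S\subseteq V\Big\}.\tag{1}$$

The proof is in Appendix A. Bond lengths, bond angles, the starting conformation and the realization of the pocket affect only the vanishing error. Atom types enter only through $\mu_a$ and $\sigma_a$.

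We write $\Phi(U)$ for (1) when all $\sigma_a=1$. In that case, relabelling a skeleton changes the limiting formula only through $\sum_i\mu_{a_i}$. In general, $\Phi_\sigma/\Phi(U)$ lies between the smallest and largest amplitude.

### 3.2 Reading the score off the graph

For $W\subseteq V$, let $\widehat W$ be the set of atoms whose centres are carried by $W$. With rigid rings this is $W$ together with its neighbours. With flexible rings it is $W$ itself. Define
$$d(W)=\max\big[\,6m-c(V_0,\dots,V_m)\,\big].$$
The maximum runs over partitions $V=V_0\sqcup\dots\sqcup V_m$ with $m\ge0$ and $W\subseteq V_0$, where only $V_0$ may be empty. The cost $c$ charges $5$ for each rotatable bond between different parts, and $6$ for each other bond between different parts.

**Theorem 3.2 (Skeleton formula).** *In either protocol $f=d(\varnothing)$. Let $(s_0,r_0)=(0,0),\dots,(s_m,r_m)=(n,f)$ be the vertices of the lower convex hull of the points*
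$$\big(|\widehat W|,\ d(\varnothing)-d(W)\big),\qquad W\subseteq V.$$
*Then*
$$\Phi(U)=\sum_{j=1}^m\sqrt{(s_j-s_{j-1})(r_j-r_{j-1})}.$$
*Moreover, $\sqrt{6n}\le\Phi(U)\le\sqrt{nf}\le\sqrt{n(n+5)}$.*

The proof is in Appendix B. Its main difficulty is that docking constrains *points*, whereas the Molecular Theorem counts motions of *bodies*. We show that, in both protocols, fixing other centres can immobilize a centre only by immobilizing a body that carries it.

Call $U$ *balanced* if the hull is one segment. With rigid rings and $k$ rotatable bonds we have $f=6+k$, so a balanced skeleton satisfies
$$\Phi(U)=\sqrt{n(6+k)}.$$
Decalin and bicyclopentyl, the pair that Karczewski et al. use to exhibit the limits of GNNs, have $\Phi=\sqrt{60}$ and $\sqrt{70}$. This orders them as their reported scores $-5.4$ and $-5.7$ do.

Position matters as well as count. If a rigid core carries $n_0\ge6$ centres and an unbranched tail adds $k$ atoms and $k$ torsions, then $\Phi=\sqrt{6n_0}+k$. The tail cannot lend its freedom to the core.

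For balanced skeletons, flexibility multiplies the gain by $\sqrt{1+k/6}$. Vina divides its energy by the fitted factor $1+0.0585k$ (Trott and Olson, 2010). The two factors agree within $5\%$ for $0\le k\le20$. We record this as an observation, not as a test of the model.

### 3.3 What pocket-aware design can add

By Theorem 3.1, choosing from a fixed finite set of generic ligands without seeing the pocket is optimal up to $o(1)$. Seeing the pocket can help only if the set of candidates grows. For fixed $\kappa\ge0$ define
$$\Phi^{(\kappa)}(U)=\max\Big\{\sum_i\sqrt{y_i}:\ 0\le y_i\le3,\ \ y(S)\le r(S)+\kappa\text{ for all }S\Big\}.$$

**Theorem 3.3 (Value of a library).** *Let all $\sigma_a=1$. Consider libraries of at most $\ell^{-\kappa}$ generic ligands with skeleton $U$, fixed before the pocket is drawn.*

1. *In either protocol, with high probability every member has gain at most $\sqrt{2L}\,\Phi^{(\kappa)}(U)+O(\varepsilon_L)$.*
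2. *With rigid rings, if some ligand with skeleton $U$ is admissible, there are such libraries whose best member attains this bound up to $O(\varepsilon_L)$ with high probability.*
3. *Always $\Phi^{(\kappa)}\le\sqrt{1+\kappa/6}\;\Phi$. If $U$ is balanced and $\kappa\le3n-f$, then $\Phi^{(\kappa)}=\sqrt{n(f+\kappa)}$.*

Part 1 applies to every generator whose outputs lie in the library, whatever its architecture. In the balanced case, enlarging the library by a factor $1/\ell$ is worth exactly one more degree of freedom. Parts 1 and 2 are proved in Appendix A, and part 3 in Appendix B.

## 4 REPRESENTATION LIMITS OF GNNS FOR DOCKING SCORES

We can now measure how much the blind spots of message passing cost.

**Theorem 4.1 (Message passing is too little).** *Let all $\sigma_a=1$. For every $n=4m+2\ge10$ there are connected cubic graphs $G_1,G_2$ on $n$ singly bonded carbon atoms with the following properties.*

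1. *$\Phi(G_1)=\sqrt{6n}$ and $\Phi(G_2)\ge n/2$. This holds with rigid rings when $B$ is the set of cut-edges, and with flexible rings when $B=E$.*
2. *The graphs have embeddings with unit bond lengths such that, in rigid-ring docking with any $D,\delta$ for which both are admissible, with high probability*
$$\operatorname{Gain}(G_1)=\sqrt{2L}\sqrt{6n}+O(\varepsilon_L),\qquad \operatorname{Gain}(G_2)\ge\sqrt{2L}\,\frac n2-O(\varepsilon_L).$$
3. *No LU-GNN distinguishes the graphs, and no LU3D-GNN distinguishes these embeddings. The same holds for their complexes with any protein.*

One prediction must serve both molecules, so it is wrong for one of them by a factor of at least $(n/24)^{1/4}-o(1)$. By Theorem 3.2, the atom count alone determines $\Phi$ within a factor $((n+5)/6)^{1/4}$. In the worst case, message passing of any depth and width thus improves on counting atoms by at most a constant factor.

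**Theorem 4.2 (Second order is enough).** *In either protocol, two skeletons that are 2-FWL-equivalent, with rotatable bonds marked, have the same $f$ and the same $\Phi$.*

The marks are unnecessary when $B=E$ or when $B$ consists of all non-terminal cut-edges, since 2-FWL detects these sets. There are finitely many skeletons of each size, so a second-order network can represent $\Phi$ exactly on them. It needs no coordinates and no protein.

With flexible rings, mobility is a global property governed by packings of spanning trees. The key step is the following fact about arbitrary graphs.

**Proposition 4.3.** *Let $H$ be a connected graph whose edges are labelled by capacities $c_e\ge0$, and let $\beta>0$. For a vertex partition $\mathcal P$, let $c(\mathcal P)$ be the total capacity between different parts. Then*
$$\Delta_\beta(H)=\max_{\mathcal P}\big[\beta(|\mathcal P|-1)-c(\mathcal P)\big]$$
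*is invariant under 2-FWL equivalence.*

We apply it to the complex of the ligand with a one-node protein. All three proofs are in Appendix C.

## 5 CONCLUSION AND BROADER IMPACT

In a random short-range pocket with equal amplitudes, the leading term of a docking score measures how a skeleton can distribute its degrees of freedom among its atoms. This gives a precise form to both hypotheses of Karczewski et al. Message passing on bonds is too weak to approximate that term, and nothing beyond second order is needed to compute it.

The law also shows that scores can be raised on pockets consisting of pure noise, simply by choosing skeletons. Comparing molecules at matched $\Phi$ may help benchmarks separate this effect from recognition of the target.

## 6 LIMITATIONS

**Pocket model:** Real pockets have walls and structured binding sites. Ours has a constant baseline inside a box. We make no claim about measured affinities and report no experiments.

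**Asymptotic regime:** The ligand is fixed as $\ell\to0$. Convergence is slow, and our constants are not uniform in $n$.

**Geometry:** Special geometries, such as collinear torsion axes, can have other ranks. We do not prove Theorems 3.2 and 4.2 for flexible rings with centres exactly on the nuclei.

**Scope of the lower bound:** Theorem 4.1 is a worst-case statement about valence-correct graphs that need not be chemically stable. It does not cover networks given precomputed ring features or non-bonded distances.

## A THE DOCKING LAW

We use two elementary facts throughout. First, a twist that vanishes at three non-collinear points is zero. Rigid motions alone give $r(S)\ge3,5,6$ for $|S|=1$, $|S|=2$ and $|S|\ge3$ respectively. Second, for a homogeneous linear system whose coefficients are integer polynomials in the coordinates, generic coordinates minimize the dimension of the solution space. We refer to this as *specialization*.

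### A.1 Two moment estimates

Fix the atom types and put $X(x)=\sum_i\sigma_{a_i}\xi_{a_i}(x_i/\ell)$. For a fixed function $h\ge1$ on nonempty subsets of $V$, let $\Phi[h]$ be (1) with $h$ in place of $r$. Put
$$A=(\gamma+2)n+1,\qquad L_\pm=L\pm A\log L,$$
so that $\sqrt{2L_\pm}=\sqrt{2L}+O(\varepsilon_L)$. The sets and measures below may depend on $\ell$, but not on the pocket.

**Lemma A.1.** *Let $\mathcal X$ be a set of admissible configurations. Suppose that, for each nonempty $S$, the projection $\{x_S:x\in\mathcal X\}$ meets $O(\ell^{-h(S)})$ cubes of the grid of side $\ell$. Then $\sup_{\mathcal X}X\le\Phi[h]\sqrt{2L_+}$ with high probability.*

*Proof.* Take $\ell<\delta/5$. Consider a grid cube $\prod_{i\in S}Q_i$ that meets the projection. Its factors are more than $\delta-2\sqrt3\,\ell>\ell$ apart. By (P1), the variables $T_i=\sup_{z\in Q_i}\xi_{a_i}(z/\ell)_+$ are independent.

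Put $\theta=1-1/L$. For large $L$, (P2) gives
$$\mathbb Ee^{\theta T_i^2/2}\le1+\int_0^\infty t(2+t)^\gamma e^{-t^2/(2L)}\,dt\le L^{\gamma+2}.$$
By Markov's inequality,
$$\mathbb P\Big(\sum_{i\in S}T_i^2/2>h(S)L_+\Big)\le L^{(\gamma+2)n}e^{-\theta h(S)L_+}=O\big(\ell^{h(S)}/L\big).$$
Take a union bound over cubes and sets. With high probability, for every $x\in\mathcal X$ the vector $y_i=\xi_{a_i}(x_i/\ell)_+^2/(2L_+)$ is feasible for $\Phi[h]$. ∎

**Lemma A.2.** *Let $q$ be admissible, and let $\nu$ be a probability measure on configurations with $|x_i-q_i|<\delta/4$ for all $i$. Suppose that, for each nonempty $S$,*
$$(\nu\otimes\nu)\{(x,x'):|x_i-x_i'|\le\ell\text{ for all }i\in S\}=O(\ell^{h(S)}).\tag{2}$$
*Then with high probability $X\ge\Phi[h]\sqrt{2L_-}$ on a set of positive $\nu$-measure.*

*Proof.* Let $y$ attain $\Phi[h]$. Put $t_i=\sqrt{2y_iL_-}$ and $\pi_i(z)=\mathbb P(\xi_{a_i}(z/\ell)>t_i)$. By (P2), $\pi_i(z)\ge L^{-\gamma}e^{-y_iL_-}$ for large $L$. Define
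$$Z=\int\prod_i\frac{\mathbf 1\{\xi_{a_i}(x_i/\ell)>t_i\}}{\pi_i(x_i)}\,d\nu(x).$$
Different atoms stay in regions more than $\delta/2$ apart, so expectations factor over $i$. In particular $\mathbb EZ=1$.

In the double integral for $\mathbb EZ^2$, the $i$th factor equals $1$ if $|x_i-x_i'|>\ell$. Otherwise it is at most $1/\pi_i(x_i)$. Splitting according to the set $S$ of indices of the second kind gives
$$\operatorname{Var}Z\le\sum_{S\ne\varnothing}O(\ell^{h(S)})\,L^{\gamma n}e^{h(S)L_-}=O(1/L).$$
Chebyshev's inequality gives $Z>0$ with high probability. ∎

### A.2 The space of poses

**Lemma A.3.** *For a generic ligand, the admissible poses satisfy the hypothesis of Lemma A.1 with $h=r$, with a constant depending only on $n$ and $D$. They also carry a measure satisfying the hypothesis of Lemma A.2 with $h=r$.*

*Proof.* Let $N[i]$ denote the closed neighbourhood of $i$. On $SE(3)^V\times(\mathbb R^3)^V$ define
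$$F(g,z)=\Big((g_i^{-1}z_j)_{i\in V,\,j\in N[i]},\ (g_i^{-1}g_j)_{ij\in E\setminus B}\Big).$$
The fibre through $(\mathrm{id},p)$ is the set of placements, with $z_j=g_jp_j$. Writing $\omega_i=\dot g_ig_i^{-1}$ identifies $\ker dF_{(g,z)}$ with the motion space $\Omega(z)$ for nuclei $z$. Let $R$ be the maximal rank of $dF$, which is attained at generic $z$. Call a point *critical* if the rank there is smaller.

We claim that the fibre has no critical point. Stratifying the semialgebraic critical set into manifolds shows that its image has dimension less than $R$. Right multiplication of the $g_i$ preserves the critical set and changes $F$ by a diffeomorphism of the target. Hence whether $F(g,z)$ is a critical value depends only on $z$.

The set of such $z$ is semialgebraic over $\mathbb Q$. It has empty interior, because $F$ maps every nonempty open set onto a set containing an $R$-dimensional manifold. It therefore lies in the zero set of a nonzero rational polynomial and does not contain $p$. This proves the claim.

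By the constant rank theorem, the placements form an $f$-dimensional manifold with tangent spaces $\Omega(z)$. The differential of $g\mapsto x_S$ is $\omega\mapsto(\omega_i(x_i))_{i\in S}$. By specialization, its kernel has dimension at least $f-r(S)$. Its rank is thus at most $r(S)$ everywhere, with equality at the identity.

The projection of the poses lying in $D$ is therefore a bounded semialgebraic set of dimension at most $r(S)$. Its description has complexity bounded in terms of $n$. Such a set can be covered by $C\ell^{-r(S)}$ balls of radius $\ell$, where $C$ depends only on that complexity and the bounding box (Yomdin and Comte, 2004, Chapter 5). This proves the first assertion.

For each $S$, choose $r(S)$ coordinates of $x_S$ with independent differentials at the identity, and complete them to a chart. Take normalized volume on a sufficiently small neighbourhood of the identity, and let $\nu$ be its image under the pose map. These poses are admissible and close to $q$. Confining the chosen coordinates to intervals of length $2\ell$ leaves mass $O(\ell^{r(S)})$, which gives (2). ∎

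**Proof of Theorem 3.1.** Lemmas A.1–A.3 place the gain between $\Phi_\sigma\sqrt{2L_-}$ and $\Phi_\sigma\sqrt{2L_+}$ with high probability. ∎

**Proof of Theorem 3.3, parts 1 and 2.** Put $h(S)=\min\{r(S)+\kappa,\,3|S|\}$, so that $\Phi[h]=\Phi^{(\kappa)}$. By Lemma A.3, the projected poses of the whole library meet $O(\ell^{-r(S)-\kappa})$ cubes. The box $D^S$ meets only $O(\ell^{-3|S|})$ cubes. Lemma A.1, applied to each of the finitely many type assignments, proves part 1.

For part 2, fix an admissible generic ligand with nuclei $p$. With rigid rings, the pose is a smooth function $x(p',\vartheta)$ of the nuclei $p'$ and of the rigid motion and torsions $\vartheta$, with $x(p',0)=p'$. Choose a small product neighbourhood of $(p,0)$. On it, the last estimate in Lemma A.3 holds uniformly in $p'$. Also, $p'\mapsto x(p',\vartheta)$ is injective with Jacobian bounded away from zero, uniformly in $\vartheta$.

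Draw $K=\lfloor\ell^{-\kappa}\rfloor$ geometries $p'$ independently and uniformly from this neighbourhood, keeping the types fixed. Almost surely all are generic. Let $\nu$ choose a uniform member and a uniform $\vartheta$. Two samples from $\nu$ use the same member with probability $1/K$. Otherwise, averaged over the library, they are independent with bounded densities on $\mathbb R^{3n}$. The left side of (2) therefore has expectation
$$O\big(\ell^{r(S)}/K+\ell^{3|S|}\big)=O(\ell^{h(S)}).$$
Divide by $\ell^{h(S)}$ and sum over $S$. Some library makes this sum $O(1)$, and Lemma A.2 applies to it. ∎

## B THE SKELETON FORMULA

All ligands in this appendix are generic. *Pinning* $S$ means restricting to motions with $\omega_i(q_i)=0$ for $i\in S$. An atom $v$ is then *frozen* if $\omega_v=0$ for all remaining motions. Let $\eta_{ij}$ be a nonzero rotation twist about the line $p_ip_j$. The condition at a rotatable bond reads $\omega_i-\omega_j\in\mathbb R\eta_{ij}$.

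### B.1 Solving the allocation problem

The function $r$ is monotone and submodular, being the rank of a family of linear maps. Let $\varphi$ be the lower convex envelope of the points $(|S|,r(S))$. Its slopes satisfy $0<\lambda_1<\dots<\lambda_m$. The next lemma is a case of Fujishige's theorem, and we include a proof.

**Lemma B.1.** *The vertices of $\varphi$ come from a chain $\varnothing=S_0\subset\dots\subset S_m=V$, and*
$$\Phi(U)=\sum_j|S_j\setminus S_{j-1}|\sqrt{\lambda_j}.$$
*The bound $\sum_i\sqrt{y_i}\le\Phi(U)$ holds for every $y\ge0$ with $y(S_j)\le r(S_j)$ for all $j$.*

*Proof.* Write $r_\lambda(S)=r(S)-\lambda|S|$. Suppose that $S$ minimizes $r_\lambda$ and $S'$ minimizes $r_{\lambda'}$, with $\lambda<\lambda'$. Submodularity gives
$$r_\lambda(S\cap S')+r_{\lambda'}(S\cup S')\le r_\lambda(S)+r_{\lambda'}(S')-(\lambda'-\lambda)|S\setminus S'|.$$
Hence $S\subseteq S'$, which gives the chain.

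Put $y_i^*=\lambda_j$ on $S_j\setminus S_{j-1}$. Since $S_{j-1}$ minimizes $r_{\lambda_j}$, every $S$ satisfies
$$r(S\cap S_j)-r(S\cap S_{j-1})\ge r\big(S_{j-1}\cup(S\cap S_j)\big)-r(S_{j-1})\ge\lambda_j\,|S\cap(S_j\setminus S_{j-1})|.$$
Summing over $j$ shows that $y^*$ is feasible. Also $y^*(S_j)=r(S_j)$ for all $j$.

For $y$ as in the statement, concavity gives
$$\sum_i\sqrt{y_i}-\sum_i\sqrt{y_i^*}\le\sum_j\frac{(y-y^*)(S_j\setminus S_{j-1})}{2\sqrt{\lambda_j}}.$$
The coefficients $1/(2\sqrt{\lambda_j})$ are positive and decreasing, and $(y-y^*)(S_j)\le0$. By summation by parts, the right side is at most zero. ∎

### B.2 Freezing bodies

We use the following form of the Molecular Theorem.

> If $H$ is a connected simple graph with generic nuclei and all bonds rotatable, its motion space has dimension $\max_{\mathcal Q}\,[6|\mathcal Q|-5e(\mathcal Q)]$. Here $\mathcal Q$ ranges over vertex partitions, and $e(\mathcal Q)$ counts edges between parts.

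Katoh and Tanigawa (2011) give this count for the generic bar framework on the square $H^2$ when $H$ has minimum degree at least two. Its infinitesimal motions are ours, because each $N[i]$ is a clique of $H^2$ on at least three generic points and so determines a unique twist. Adding a pendant vertex adds one to both sides, and both sides equal six for a single vertex. This gives the stated form.

**Lemma B.2.** *The space $\Omega_W=\{\omega\in\Omega:\omega_i=0\text{ for }i\in W\}$ has dimension $d(W)$.*

*Proof.* Given a partition in the definition of $d(W)$, take $\omega=0$ on $V_0$ and constant on each other part. There are $6m$ unknowns and $c(V_0,\dots,V_m)$ equations. Hence $\dim\Omega_W\ge d(W)$.

Conversely, start with the partition into $W$, if nonempty, and singletons. Repeatedly merge two parts if they are joined by a non-rotatable bond or by two bonds. Every $\omega\in\Omega_W$ remains constant on the parts. For two bonds, this holds because the difference of the two twists vanishes at three non-collinear nuclei.

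The final quotient $H$ is connected and simple, and all its bonds are rotatable. Consider the linear system for motions that are constant on the parts. Specialize all nuclei in each part to one point, choosing these points generically. The result is the motion system of $H$. So the original system has a solution space of dimension at most $\max_{\mathcal Q}[6|\mathcal Q|-5e(\mathcal Q)]$.

If $W\ne\varnothing$, requiring the twist of its part to vanish lowers the dimension by exactly six, since any common twist can be subtracted. Lift an optimal $\mathcal Q$ to $V$. Let $V_0$ be the part containing $W$, or the empty set if $W=\varnothing$. This gives $\dim\Omega_W\le d(W)$. ∎

### B.3 From pinned points to frozen bodies

**Lemma B.3.** *Let $X$ be a nonzero space of twists, and let $z$ maximize $t=\dim\{\omega(z):\omega\in X\}$. Put $\alpha=\dim X-t$. Then $t\ge\min\{3,\alpha+1\}$.*

*Proof.* If $\alpha=0$, then $t=\dim X\ge1$. Otherwise take a nonzero $\omega\in X$ with $\omega(z)=0$. Its angular velocity $w$ is nonzero.

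The evaluation map has constant rank near $z$, so $\omega$ extends to a smooth family $\omega^{z'}\in X$ with $\omega^{z'}(z')=0$. Differentiating in a direction $v$ gives
$$(\partial_v\omega^{z})(z)=-w\times v.$$
Since $\partial_v\omega^z\in X$, the image of evaluation at $z$ contains $w^\perp$. Thus $t\ge2$. If $\alpha\ge2$, there are two independent choices of $w$, and $t=3$. ∎

The lemma applies when $z$ is a generic centre that does not occur in the equations defining $X$.

**Lemma B.4.** *Suppose that $v\notin T$ and that pinning $T$ forces $\omega_v(q_v)=0$. Then $v\in\widehat W$, where $W$ is the set of atoms frozen by pinning $T$.*

*Proof.* **Flexible rings.** The space of possible values of $\omega_v$ is defined without $q_v$. If it were nonzero, it would not vanish at the generic point $q_v$. Hence $v$ is frozen.

**Rigid rings.** Let $vu_1,\dots,vu_b$ be the rotatable bonds at $v$. Deleting these cut-edges leaves components $H_0\ni v$ and $H_j\ni u_j$. Put $u_0=v$. Let $X_j$ be the space of values of $\omega_{u_j}$ over motions of $H_j$ pinned at its atoms in $T$. The point $p_v$ occurs in none of these systems.

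If some $X_j=0$, then $u_j$ is frozen and we are done. Otherwise put
$$Y_0=X_0,\qquad Y_j=X_j+\mathbb R\eta_{vu_j}\quad(j\ge1).$$
The possible values of $\omega_v$ form $Y=\bigcap_jY_j$. We show that $Y=0$.

Let $\mathcal R\cong\mathbb R^3$ be the space of twists vanishing at $p_v$. By hypothesis $Y\subseteq\mathcal R$. Put
$$\alpha_j=\dim(Y_j\cap\mathcal R),\qquad t_j=\dim Y_j-\alpha_j,\qquad s=\sum_j(3-\alpha_j).$$
Since $\eta_{vu_j}\in\mathcal R$, the number $t_j$ is the rank of evaluation of $X_j$ at $p_v$. Moreover $\alpha_j\le\min\{3,\dim(X_j\cap\mathcal R)+1\}$. Lemma B.3 gives $t_j\ge\alpha_j$. So $Y_j$ has codimension at most $2(3-\alpha_j)$, and
$$\dim Y\ge2(3-s).\tag{3}$$

For an upper bound, let $\mathcal N$ be the space of motions pinned at $T\cup\{v\}$. The map $\mathcal N\ni\omega\mapsto\omega_v$ has image $\bigcap_j(Y_j\cap\mathcal R)=Y$. Its kernel is a direct sum with one summand for each $H_j$.

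Rotate the nuclei of each $H_j$ separately about $p_v$. This preserves the dimension of each summand and rotates each $Y_j\cap\mathcal R$ inside $\mathcal R$. Suitable rotations put these subspaces in general position, so that their intersection has dimension $\max\{0,3-s\}$. By specialization, $\dim\mathcal N$ is no larger at the original nuclei than at the rotated ones. Hence
$$\dim Y\le\max\{0,3-s\}.\tag{4}$$
If $s<3$, then (3) contradicts (4). So $s\ge3$ and $Y=0$. ∎

### B.4 Proof of Theorem 3.2

Lemma B.2 gives $f=d(\varnothing)$ and shows that $\rho(W)=d(\varnothing)-d(W)$ is the codimension of $\Omega_W$ in $\Omega$. Keeping only the equations of a spanning tree gives $f\le n+5$. With rigid rings, $f=6+|B|\le n+3$: a tree has at least two terminal edges, and a graph with a cycle has at most $n-3$ cut-edges.

Freezing $W$ pins $\widehat W$, so $r(\widehat W)\le\rho(W)$. Every point $(|\widehat W|,\rho(W))$ thus lies on or above $\varphi$. By Lemma B.1, it suffices to show that each vertex of $\varphi$ is one of these points.

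**The end vertices.** For $S_0$, take $W=\varnothing$. For $S_m$, take $W=V$. We must check that pinning $V$ leaves only the zero motion.

With rigid rings, $\omega_i$ vanishes at all nuclei in $N[i]$. Every atom of degree at least two is therefore frozen, and each terminal atom has the twist of its neighbour.

With flexible rings, write $\omega_i-\omega_j=\tau\eta_{ij}$ for a bond $ij$. Since $\omega_j(q_j)=0$, the vector $\omega_j(q_i)=-\tau\eta_{ij}(q_i)$ is orthogonal to $q_i-q_j$. Generically $\eta_{ij}(q_i)$ is not, so $\tau=0$. All twists then agree and vanish at three non-collinear points.

**An interior vertex has $\lambda_j<1$.** Let $S=S_j$ with $0<j<m$, and let $W$ be the set frozen by pinning $S$. Suppose that $\lambda_j\ge1$. Then pinning any further atom raises $r$ by at least $\lambda_{j+1}>1$. In particular $W\ne V$.

Suppose first that $W\ne\varnothing$, and take a bond $uv$ with $u\in W$ and $v\notin W$. It is rotatable, and $\omega_v$ ranges over $\mathbb R\eta_{uv}$. The atom $v$ carries a centre off this axis: its own with flexible rings, or that of another neighbour with rigid rings. The velocities of this centre form a line. It is thus not pinned, and pinning it raises $r$ by exactly one, a contradiction.

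Suppose next that $W=\varnothing$.

- With rigid rings, Lemma B.4 shows that no pin in $S$ is implied by the others. By submodularity, each pin raises the rank of every subset of the others. Two pins have rank at least five, so $r(S)\ge|S|+3$ if $|S|\ge2$. A single pin has rank three. In both cases $r(S)/|S|\ge1+3/n\ge f/n$.
- With flexible rings, add the pins one at a time. No atom becomes frozen, so Lemma B.3 applies at each step, with $\alpha\ge1$, to the twists of the atom being pinned. Each step raises the rank by at least two. Hence $r(S)/|S|\ge2\ge f/n$, using $n\ge5$.

Both conclusions are impossible, because an interior vertex of $\varphi$ lies strictly below the chord from $(0,0)$ to $(n,f)$. Hence $\lambda_j<1$.

**Identifying the vertex.** For each $v\in S$, the nonnegative integer $r(S)-r(S\setminus\{v\})$ is at most $\lambda_j$, so it is zero. Lemma B.4 gives $S\subseteq\widehat W$. The motions pinned at $S$ are therefore exactly $\Omega_W$, and $r(S)=\rho(W)\ge r(\widehat W)$. Since $\varphi$ is strictly increasing, $\widehat W=S$. This proves the formula.

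Finally, $y_i=6/n$ is feasible, which gives $\Phi\ge\sqrt{6n}$. The Cauchy–Schwarz inequality and $y(V)\le f$ give $\Phi\le\sqrt{nf}$. ∎

**Proof of Theorem 3.3, part 3.** For $j\ge1$ we have shown that $r(S_j)=\rho(W)$ with $W\ne\varnothing$, so $r(S_j)\ge6$. If $y$ is feasible for $\Phi^{(\kappa)}$, then $y/(1+\kappa/6)$ satisfies the chain constraints of Lemma B.1. This gives the inequality. In the balanced case, $y_i=(f+\kappa)/n$ is feasible, and it is optimal by Cauchy–Schwarz. ∎

## C REPRESENTATION LIMITS OF GNNS FOR DOCKING SCORES

### C.1 Proof of Theorem 4.1

Let $G_1$ be the prism over a cycle of length $2m+1$.

A *diamond* is $K_4$ minus an edge, and its *tips* are its two vertices of degree two. A *cap* is a diamond with a fifth vertex joined to both tips. Form $G_2$ by placing a cap, $m-2$ diamonds and another cap in a row. Join consecutive blocks by single edges, using each vertex of degree two once. Both graphs are cubic on $4m+2$ vertices.

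**Part 1.** The prism has no cut-edge, so $f=6$ with rigid rings. It is 3-edge-connected, so a partition into $b\ge2$ nonempty parts costs at least $15b/2>6b$. Hence $f=6$ with flexible rings too. Theorem 3.2 gives $\Phi(G_1)=\sqrt{6n}$.

In $G_2$, let torsion $j$ rotate everything after the $j$th cut-edge. Let $Q_0$ be the first cap. For $1\le j<m$, define disjoint sets $Q_j$ of four atoms as follows.

- With flexible rings, take any four atoms of block $j+1$.
- With rigid rings, take block $j+1$ without its entry atom, and add the entry atom of the next block if there is one.

Torsion $j$ moves every centre in $Q_j$ and none in $Q_0,\dots,Q_{j-1}$. Rigid motions give rank at least $|S|$ on each $S\subseteq Q_0$. The resulting block-triangular matrix shows that
$$r(S)\ge|S\cap Q_0|+\#\{j\ge1:S\cap Q_j\ne\varnothing\}.\tag{5}$$
Thus $y=1$ on $Q_0$, $y=1/4$ on the other $Q_j$ and $y=0$ elsewhere is feasible. It gives $\Phi(G_2)\ge5+2(m-1)\ge n/2$.

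**Part 2.** Embed $G_1$ as a right prism with unit edges. Its poses form a semialgebraic set of dimension six, and no three atoms are collinear.

Embed each diamond as two coplanar unit equilateral triangles. Its tips are $\sqrt3<2$ apart, so the fifth atom of a cap can be placed off the plane at distance one from both. Join the blocks successively by unit bonds. Choose directions and orientations so that no atoms coincide and no atom of $Q_j$ lies on the $j$th axis. Then (5) holds for the ranks at this embedding.

With rigid rings, the placements form the manifold $SE(3)\times(S^1)^B$ for each of these embeddings. The measure in Lemma A.3 can therefore be constructed using the ranks at the embedding itself. Lemma A.2 gives both lower bounds. Lemma A.1 with $h\equiv6$ gives the upper bound for $G_1$.

**Part 3.** By induction on layers, all ligand atoms in both graphs have one common embedding. Each receives three identical messages along its bonds. In the complexes, it also receives the same multiset of messages from the protein. Each protein node receives $n$ identical ligand messages, so its embedding also agrees in the two complexes. All outputs coincide. ∎

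### C.2 Proof of Proposition 4.3

Let $H$ have $N$ vertices, and let $\mathcal T(H)$ be the convex hull of the indicator vectors of its spanning trees.

**A convex formulation.** Let $\operatorname{rk}$ be the rank function of the graphic matroid. The polymatroid theorem of Edmonds (1970), applied to $\beta\operatorname{rk}$, states that
$$\max_{z\in\mathcal T(H)}\sum_e\min\{\beta z_e,c_e\}=\min_{F\subseteq E(H)}\big[\beta\operatorname{rk}(F)+c(E(H)\setminus F)\big].$$
The right side equals $\min_{\mathcal P}[\beta(N-|\mathcal P|)+c(\mathcal P)]$. To see this, pass from $F$ to its components, and from $\mathcal P$ to the edges inside its parts. Subtracting from $\beta(N-1)$ gives
$$\Delta_\beta(H)=\min_{z\in\mathcal T(H)}\sum_e(\beta z_e-c_e)_+.\tag{6}$$

**What 2-FWL determines about spanning trees.** We use the standard description of stable colourings by coherent algebras (see Fuhlbrück et al., 2021). The indicator matrices of the colours span an algebra. It contains $I$ and the all-ones matrix $J$, and it is closed under transposition and entrywise products. The colour of $(i,j)$ determines those of $(j,i)$, $(i,i)$ and $(j,j)$. For equivalent graphs $H,H'$, matching colours gives an algebra isomorphism that preserves these operations and traces.

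The colours split the undirected edges into classes $E_1,\dots,E_b$. Corresponding classes in $H$ and $H'$ have the same size and capacity. Give class $E_k$ a weight $w_k>0$, and let $\Lambda_w$ be the weighted Laplacian. The invertible matrix $K_w=\Lambda_w+J$ lies in the algebra and corresponds to its counterpart for $H'$.

For a spanning tree $T$ write $s_k(T)=|T\cap E_k|$. The matrix-tree theorem gives
$$\det K_w=N^2\sum_T\prod_kw_k^{s_k(T)}.$$
Traces of powers determine the determinant, so this polynomial is the same for $H$ and $H'$. So is its Newton polytope
$$\Pi=\operatorname{conv}\{s(T)\}.$$
This polytope is the image of $\mathcal T(H)$ under summation over each class.

**Averaging over classes.** Draw $T$ with probability proportional to $\prod_kw_k^{s_k(T)}$. For $ij\in E_k$, Kirchhoff's formula gives
$$\mathbb P(ij\in T)=w_k\big[(K_w^{-1})_{ii}+(K_w^{-1})_{jj}-2(K_w^{-1})_{ij}\big].$$
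The inverse is a polynomial in $K_w$, so it lies in the algebra. The probability is therefore constant on $E_k$.

In an exponential family with finite support, every point in the relative interior of the convex hull of the statistic is the mean for some parameter (Wainwright and Jordan, 2008, Theorem 3.3). Hence, for each $s$ in the relative interior of $\Pi$, the vector
$$z_e=s_k/|E_k|\qquad(e\in E_k)$$
is the vector of edge probabilities of a random spanning tree. It lies in $\mathcal T(H)$. By closedness, this holds for all $s\in\Pi$.

Thus averaging over each class maps $\mathcal T(H)$ into itself. By Jensen's inequality it does not increase the objective in (6). Writing $c_k$ for the capacity on $E_k$, we obtain
$$\Delta_\beta(H)=\min_{s\in\Pi}\sum_k\big(\beta s_k-c_k|E_k|\big)_+.$$
Everything on the right is the same for $H$ and $H'$. ∎

### C.3 Proof of Theorem 4.2

**Rigid rings.** Call the components of $(V,E\setminus B)$ *fragments*. Build a graph with one node for each atom and one for each fragment, with the two kinds coloured differently. Join each atom to its fragment, and add the edges of $B$. Since these are cut-edges, the result is a tree. This tree determines the equations defining $\Omega$, and hence $r$, $f$ and $\Phi$.

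The stable 2-FWL colour of $(i,j)$ determines whether $ij\in B$. It also determines whether $i$ and $j$ lie in one fragment, because powers of the adjacency matrix of $E\setminus B$ lie in the coherent algebra. By induction, the colours that ordinary colour refinement on the tree gives to $i$ and to its fragment are functions of the stable colour of $(i,i)$. These functions are the same for equivalent skeletons.

The two trees are thus equivalent under colour refinement, which identifies coloured trees (Immerman and Lander, 1990). They are isomorphic, so $f$ and $\Phi$ agree.

**Flexible rings.** Give capacity $5$ to the bonds in $B$ and $6$ to the other bonds. Add one vertex joined to every atom by a specially labelled edge of capacity $\lambda\ge0$, and call the result $H_\lambda$. This preserves 2-FWL equivalence. Indeed, by induction the new colour of a pair of atoms is a function of its old stable colour, and the colour of a pair consisting of $i$ and the new vertex is a function of the old stable colour of $(i,i)$.

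In a partition of $H_\lambda$, let $V_0$ be the set of atoms in the part of the new vertex. The definition of $d$ gives
$$\Delta_6(H_\lambda)=\max_{W\subseteq V}\big[d(W)-\lambda(n-|W|)\big].$$
In particular $f=\Delta_6(H_0)$, and
$$\min_W\big[d(\varnothing)-d(W)-\lambda|W|\big]=\Delta_6(H_0)-\Delta_6(H_\lambda)-\lambda n.$$
By Proposition 4.3, equivalent skeletons agree on these quantities for every $\lambda\ge0$. These values give all supporting lines of nonnegative slope of the hull in Theorem 3.2. The slopes of that hull are positive, so the two hulls coincide, and so do the values of $\Phi$. ∎
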